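# Ordering cones and the complexity of the efficient set in strongly convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the work needed to approximate the whole efficient set of a smooth, strongly convex vector optimization problem depends on the ordering cone. Let $d(t)$ be the largest dimension of a central section of the order interval that is Euclidean up to a factor $t$. Consider any closed convex pointed cone with nonempty interior in $\mathbb R^m$, $m\ge2$, and any relative accuracy $1/\tau$ below an absolute threshold. We show that the logarithm of the worst-case number of Jacobian evaluations has the order of $\int_2^\tau d(t)\,dt/t$, up to factors that depend only on the bound $\kappa\ge3$ for the condition number. A branching inexact projected gradient method attains the upper bound, and the lower bound holds for all randomized methods. For fixed $\tau$ and $\kappa$, the complexity is thus polynomial in $m$ for the Paretian cone, exponential in $\sqrt m$ for the semidefinite cone and exponential in $m$ for the Lorentz cone. We also exhibit cones with polynomial complexity on which the weighting method needs $\exp(cm^{0.7})$ weights if they are chosen a priori. For Lipschitz convex objectives on bounded sets, we bound the size of approximate solution sets from above and below, with exponents of the same order at any fixed small accuracy.

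**Keywords:** Efficient set; Oracle complexity; Projected gradient method; Vector optimization; Weighting method

## 1 Introduction

Consider $\mathbb R^m$, $m\ge2$, ordered by a cone $K$ which is closed, convex and pointed and has nonempty interior. We write $u\preceq v$ when $v-u\in K$. Given a nonempty closed convex set $C\subseteq\mathbb R^n$ and a continuously differentiable map $F\colon\mathbb R^n\to\mathbb R^m$, the vector optimization problem is

$$\begin{array}{ll}\min & F(x)\\ \text{s.t.} & x\in C.\end{array}\tag{1}$$

A feasible point $x^*$ is *efficient* if $x\in C$ and $F(x)\preceq F(x^*)$ force $F(x)=F(x^*)$. It is *weakly efficient* if $F(x^*)-F(x)\notin\operatorname{int}(K)$ for every $x\in C$. We denote the set of efficient points by $E$.

The descent methods of [9, 13, 14] compute a single solution of (1). Fukuda and Graña Drummond [11] proved that the projected gradient method tolerates relative errors in its directions, for a general cone. They also showed that each exact step is a scalar step for a weighted sum $\langle w,F\rangle$, with a weight $w$ selected by the method itself. They contrasted this with the *weighting method*, whose weights must be supplied beforehand, and they suggested approximating the solution set by runs from several initial points. This raises two questions. How much work does the whole set $E$ require, and how does the cone enter? Is anything gained by letting the method find the weights?

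The complexity of finding one solution is studied, for example, in [10, 23]. For the whole set, the bounds known to us have $m$ in the exponent. This holds for the approximate Pareto sets of Papadimitriou and Yannakakis [20], and for the grid of weights used on strongly convex problems in [4]. It also holds for outer approximation algorithms with general cones [1, 18]: the error after $k$ iterations obtained in [1] is $O(k^{-1/(m-1)})$, or $O(k^{-2/(m-1)})$ in the Euclidean norm.

We show that the governing quantity is a geometric invariant of the order, which can be far smaller than $m$. Fix $e\in\operatorname{int}(K)$. Let $d(t)$ be the largest dimension of a central section of the order interval $\{y\colon -e\preceq y\preceq e\}$ that is an ellipsoid up to a factor $t$, and let

$$I(\tau)\doteq\int_2^\tau d(t)\,\frac{dt}{t}.$$

Suppose that every weighted sum, normalized by $\langle w,e\rangle=1$, is strongly convex with modulus 1, and that its gradient is $\kappa$-Lipschitz and has norm at most 1 at the initial point. Let $Q(\tau)$ be the number of Jacobian evaluations needed, in the worst case over $n$, $C$ and $F$, to approximate $E$ within Hausdorff distance $1/\tau$. Our main result is that

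$$c_1\,I(\tau)\le\ln Q(\tau)\le c_2\,\kappa^5 I(\tau)\qquad\text{for all }\kappa\ge3,\ \tau\ge\tau_0,$$

where $c_1$, $c_2$ and $\tau_0$ are absolute constants. For the three classical cones this gives the following.

| Cone | Order of $I(\tau)$ | $Q(\tau)$ for fixed $\tau$ and $\kappa$ |
|---|---|---|
| Paretian cone $\mathbb R^m_+$ | $\ln\binom{m+\lceil\tau^2\rceil}{m}$ | $m^{\Theta(1)}$ |
| Semidefinite $p\times p$ matrices | $p^2\ln(1+\tau^2/p)$ | $\exp\Theta(\sqrt m)$ |
| Lorentz cone | $m\ln\tau$ | $\exp\Theta(m)$ |

As for the second question, weights fixed in advance are governed by a different invariant, namely the number of facets needed to approximate $K$. They are optimal for the Paretian cone, up to a factor in the exponent that depends on $\kappa$. For certain $\ell_q$-norm cones, however, $\exp(cm^{0.7})$ of them are needed although $Q(\tau)$ is polynomial in $m$.

Several of our tools are classical. For the Paretian cone, the upper bound is a short consequence of Maurey's sampling argument [21]. The function $d(t)$ comes from the isomorphic Dvoretzky theorem of Milman and Schechtman [19], and we handle it with Gaussian comparison inequalities, as in [12, 15]. Rounding gradients with geometrically increasing precision goes back to Tsitsiklis and Luo [25]. Packings at different scales were combined by Artstein, Milman and Szarek [2]. To our knowledge, the characterization for arbitrary cones and the separation from the weighting method are new.

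The paper is organized as follows. Section 2 introduces $d(t)$ and computes it for the cones in the table. Section 3 presents the method, and Section 4 proves the upper and lower bounds. Section 5 makes the comparison with the weighting method. In Section 6 we drop strong convexity. Section 7 comments on initial points and on what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for closed Euclidean balls and $P_C$ for the projection onto $C$. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A set is *$\eta$-separated* if its distinct points are at distance at least $\eta$. Every point of a set lies within distance $\eta$ of any maximal $\eta$-separated subset.

Let $K^*$ be the dual cone of $K$. For the fixed vector $e\in\operatorname{int}(K)$, define

$$G\doteq\{w\in K^*\colon\langle w,e\rangle=1\},\qquad\varphi(y)\doteq\max_{w\in G}\langle w,y\rangle,\qquad|y|\doteq\max\{\varphi(y),\varphi(-y)\}.$$

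The set $G$ of *weights* is compact and convex, and $y\preceq se$ if and only if $\varphi(y)\le s$. Since $K$ is pointed, $|\cdot|$ is a norm. Its unit ball is the order interval, and its dual ball is

$$\hat G\doteq\{\lambda w-(1-\lambda)w'\colon w,w'\in G,\ \lambda\in[0,1]\}.$$

We call a matrix $A\in\mathbb R^{m\times n}$ *nonexpansive* if $|Au|\le\|u\|$ for all $u$, or equivalently if $A^\top G\subset B(0,1)$.

**Definition 2.1.** *For $t\ge2$, let $d(t)$ be the largest $n$ for which some $A\in\mathbb R^{m\times n}$ satisfies*

$$\|u\|/t\le|Au|\le\|u\|\quad\text{for all }u\in\mathbb R^n.\tag{2}$$

*For $\tau\ge2$, let $I(\tau)\doteq\int_2^\tau d(t)\,dt/t$.*

The support function of $A^\top\hat G$ is $u\mapsto|Au|$. So (2) is equivalent to

$$B(0,1/t)\subset A^\top\hat G\subset B(0,1).\tag{3}$$

The function $d$ is nondecreasing. It satisfies $2\le d(t)\le m$, because every two-dimensional norm is Euclidean up to a factor $\sqrt2$.

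For a nonempty compact set $T\subset\mathbb R^n$, let $h_T$ be its support function. Its *Gaussian width* is $\omega(T)\doteq\mathbb E\,h_T(\xi)$, where $\xi$ is a standard Gaussian vector. We will use the following known facts.

**Proposition 2.2.** *Let $T\subset B(0,r)\subset\mathbb R^n$ be nonempty and compact.*

*(i) (Chevet and Gordon; see [12] and [17, Section 3.3].) If $\Gamma$ is an $n\times k$ matrix with independent standard Gaussian entries, then*
$$\mathbb E\min_{\|u\|=1}h_T(\Gamma u)\ge\omega(T)-r\sqrt k,\qquad\mathbb E\max_{\|u\|=1}h_T(\Gamma u)\le\omega(T)+r\sqrt k.$$

*(ii) (Sudakov; see [17, Section 3.3].) If $T$ has an $\eta$-separated subset with $N$ points, then $\eta\sqrt{\ln N}\lesssim\omega(T)$.*

*(iii) (Maurey [21].) For each integer $s\ge1$, every point of $\operatorname{conv}(T)$ is within $r/\sqrt s$ of an average of $s$ points of $T$, repetitions allowed.*

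*(iv) (Talagrand [24, Section 2.1].) If $0\in T$, there are vectors $u_1,u_2,\dots$ with $\|u_j\|\sqrt{\ln(j+1)}\lesssim\omega(T)$ such that $T$ lies in the closed convex hull of $\{0,u_1,u_2,\dots\}$.*

The next lemma will be applied to Jacobians. It says that $d(t)$ controls the set of weighted gradients at scale $1/t$.

**Lemma 2.3.** *If $A$ is nonexpansive and $t\ge2$, then*
$$\omega(A^\top\hat G)\le4\sqrt{d(2)}\qquad\text{and}\qquad\omega\big(A^\top\hat G\cap B(0,1/t)\big)\le\frac{7\sqrt{d(t)}}{t}.$$

*Proof.* Let $T=A^\top\hat G$, $T_r=T\cap B(0,r)$ and $k=d(t)+1$. Every matrix $\Gamma$ with $k$ columns satisfies
$$t\min_{\|u\|=1}|A\Gamma u|\le\max_{\|u\|=1}|A\Gamma u|,$$
since otherwise a multiple of $A\Gamma$ would satisfy (2) with more than $d(t)$ columns. We have $h_{T_r}\le h_T=|A\,\cdot|$. Taking $\Gamma$ Gaussian and using Proposition 2.2(i), we get
$$t\big(\omega(T_r)-r\sqrt k\big)\le\omega(T)+\sqrt k.$$
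For $r=1$ and $t=2$, this gives $\omega(T)\le3\sqrt{d(2)+1}$. For $r=1/t$, it then gives $t\,\omega(T_{1/t})\le5\sqrt{d(t)+1}$. Both claims follow because $d(t)+1\le\frac32d(t)$. □

As a consequence, constant factors in the accuracy change $d$ and $I$ only by constant factors.

**Lemma 2.4.** *For $\lambda\ge1$, $t\ge2$ and $\tau\ge4$, we have $d(\lambda t)\le100\lambda^2d(t)$ and $I(\lambda\tau)\le300\lambda^2I(\tau)$.*

*Proof.* Let $A$ have $n=d(\lambda t)$ columns and satisfy (3) with $\lambda t$ in place of $t$. Then $A^\top\hat G\cap B(0,1/t)$ contains $B(0,1/(\lambda t))$, whose Gaussian width is at least $\sqrt{n/2}/(\lambda t)$. Lemma 2.3 gives $n\le98\lambda^2d(t)$, which is the first claim. It follows that
$$I(\lambda\tau)-I(\tau)\le100\,d(\tau/2)\int_\tau^{\lambda\tau}\Big(\frac{2t}{\tau}\Big)^2\frac{dt}t\le200\lambda^2d(\tau/2).$$
Since $I(\tau)\ge d(\tau/2)\ln2$, the second claim holds too. □

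We now compute both quantities for the classical cones. The estimates for $d$ are standard (see [5, 19] for the first one), and we include the short arguments.

**Proposition 2.5.** *Let $t\ge2$ and $\tau\ge4$.*

*(i) If $K=\mathbb R^m_+$ and $e=(1,\dots,1)$, then $d(t)\asymp t^2\ln(1+m/t^2)$ and $I(\tau)\asymp\ln\binom{m+\lceil\tau^2\rceil}{m}$.*

*(ii) If $K$ is the cone of positive semidefinite $p\times p$ matrices, $p\ge2$, and $e$ is the identity, then $d(t)\asymp p\min\{t^2,p\}$ and $I(\tau)\asymp p^2\ln(1+\tau^2/p)$.*

*(iii) If $K=\{(y_0,y)\colon y_0\ge\|y\|\}$ and $e=(1,0)$, then $d(t)=m$ and $I(\tau)\asymp m\ln\tau$.*

*Proof.* (i) Here $|\cdot|$ is the maximum norm. If $t^2\ge m$, the identity matrix shows that $d(t)=m$, which agrees with the claim. So let $t^2<m$.

Suppose $A$ satisfies (3), and let $s=\lceil4t^2\rceil$. The set $A^\top\hat G$ is the convex hull of $2m$ points. By Proposition 2.2(iii), $B(0,1/t)$ is therefore covered by $\binom{2m+s-1}{s}$ balls of radius $1/(2t)$. Comparing volumes, $2^n\le\binom{2m+s-1}{s}$, so $n\lesssim t^2\ln(1+m/t^2)$.

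For the reverse bound, let $A$ be the identity and $s=\lceil t^2\rceil$. Choose $s$ disjoint blocks of $\lfloor m/s\rfloor$ coordinates. Every vector with one entry $\pm1/s$ in each block, and zeros elsewhere, lies in $\hat G\cap B(0,1/t)$. The width of this set is thus at least $\mathbb E\max_{i\le m/s}|\xi_i|\gtrsim\sqrt{\ln(1+m/t^2)}$, and Lemma 2.3 applies.

The estimate for $I$ follows by integration, since $\ln\binom{m+s}{m}=\sum_{j=1}^s\ln(1+m/j)$.

(ii) Here $|\cdot|$ is the spectral norm. There are at most $9^p$ unit vectors $v_i$, forming a $1/4$-net of the sphere, such that $|Y|/2\le\max_i|\langle Yv_i,v_i\rangle|\le|Y|$. So (i) gives $d(t)\lesssim pt^2$, and clearly $d(t)\le p^2$.

Now let $s=\min\{p,\lfloor t^2/2\rfloor\}$. The symmetric matrices supported on the first $s$ rows and columns form a space of dimension at least $sp/2$. They have rank at most $2s\le t^2$, so their spectral and Frobenius norms differ by a factor of at most $t$. Hence $d(t)\ge sp/2$. Integration gives the estimate for $I$.

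(iii) The norm $|(y_0,y)|=|y_0|+\|y\|$ is Euclidean up to a factor $\sqrt2$. □

## 3 The branching inexact method

For $w\in G$, let $f_w\doteq\langle w,F\rangle$, so that $\nabla f_w(x)=JF(x)^\top w$. Until the end of Section 5 we work under the following hypothesis, in which $x^0\in C$ and $\kappa\ge1$ are given.

**Assumption 3.1.** *For every $w\in G$, the function $f_w$ is strongly convex on $\mathbb R^n$ with modulus $1$, its gradient is $\kappa$-Lipschitz, and $\|\nabla f_w(x^0)\|\le1$.*

The constants equal to 1 are a normalization. If the three constants are $\mu$, $L$ and $M$, we pass to the map $x\mapsto\mu M^{-2}F(Mx/\mu)$. Then $\kappa=L/\mu$, and distances are measured in units of $M/\mu$. For the Paretian cone, it is enough to impose the assumption on each component of $F$.

Let $x_w$ be the minimizer of $f_w$ on $C$, and define the projected gradient step
$$T_w(x)\doteq P_C\big(x-\nabla f_w(x)/\kappa\big).$$

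**Lemma 3.2.** *Under Assumption 3.1, the following hold for all $w,w'\in G$.*

*(i) $E=\{x_w\colon w\in G\}$, and every weakly efficient point is efficient.*

*(ii) $T_w$ is a contraction with factor $1-1/\kappa$ and fixed point $x_w$. In particular,*
$$\tfrac12\|x-T_w(x)\|\le\|x-x_w\|\le\kappa\|x-T_w(x)\|\quad\text{for all }x.$$

*(iii) $\|x_w-x^0\|\le1$ and $\|x_w-x_{w'}\|\le\|JF(x_w)^\top(w-w')\|$.*

*Proof.* (i) If $x^*$ is weakly efficient, separating $F(x^*)-\operatorname{int}(K)$ from the convex set $F(C)+K$ gives $w\in G$ with $x^*=x_w$ (see [16]). If $x\in C$ and $F(x)\preceq F(x_w)$, then $f_w(x)\le f_w(x_w)$, so $x=x_w$. Hence each $x_w$ is efficient.

(ii) The map $x\mapsto x-\nabla f_w(x)/\kappa$ is $(1-1/\kappa)$-Lipschitz, and $P_C$ is 1-Lipschitz. The optimality condition for $x_w$ reads $T_w(x_w)=x_w$. The two bounds follow from the triangle inequality.

(iii) By (ii), $\|x^0-x_w\|\le\kappa\|x^0-T_w(x^0)\|\le\|\nabla f_w(x^0)\|\le1$. In the same way,
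$$\|x_w-x_{w'}\|\le\kappa\|T_w(x_w)-T_{w'}(x_w)\|\le\|JF(x_w)^\top(w-w')\|.\qquad\square$$

Our method runs the projected gradient iteration for all weights at once. Since errors are tolerated, weights with nearby gradients can share a step. The method keeps a finite set $\mathcal N_k$ of pairs $(x,g)$, where $g$ is the gradient used to reach $x$. It branches only over the weighted gradients at $x$ that are close to $g$.

**Algorithm 3.3.** *Branching inexact projected gradient method.*

1. Choose $\tau\ge4$. Let $r_k=\big(1-\frac1{2\kappa}\big)^k$ for all $k$. Set $\mathcal N_0=\{(x^0,0)\}$ and $k\leftarrow0$.

2. If $4\kappa r_k\le1/\tau$, stop and return $X=\{x\colon(x,g)\in\mathcal N_k\text{ for some }g\}$.

3. For each $(x,g)\in\mathcal N_k$, evaluate $JF(x)$ and choose a maximal $(r_k/2)$-separated subset $S(x,g)$ of $JF(x)^\top G\cap B(g,5\kappa r_k)$.

4. For each $(x,g)\in\mathcal N_k$ and each $g^+\in S(x,g)$, compute $x^+=P_C(x-g^+/\kappa)$. Put $(x^+,g^+)$ in $\mathcal N_{k+1}$ if $\|x^+-x\|\le2r_k$ and $\|x^+-x^0\|\le2$.

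5. Set $k\leftarrow k+1$ and return to step 2.

Each direction $x^+-x$ is scalarization compatible in the sense of [11]. It is exact for one weight, which is determined from the Jacobian, and inexact for the other weights that it serves. Note also that $r_{k+1}\ge r_k/2$.

We call a set a *$\tau$-approximation* of $E$ if its Hausdorff distance to $E$ is at most $1/\tau$.

**Theorem 3.4.** *Under Assumption 3.1, Algorithm 3.3 returns a $\tau$-approximation of $E$.*

*Proof.* Fix $w\in G$. We claim that each $\mathcal N_k$ contains a pair $(x,g)$ with
$$\|x-x_w\|\le r_k\qquad\text{and}\qquad\|\nabla f_w(x)-g\|\le5\kappa r_k.\tag{4}$$
For $k=0$, this follows from Lemma 3.2(iii) and Assumption 3.1. Suppose that $(x,g)\in\mathcal N_k$ satisfies (4). By maximality, some $g^+\in S(x,g)$ has $\|g^+-\nabla f_w(x)\|\le r_k/2$. The corresponding point satisfies
$$\|x^+-x_w\|\le\|x^+-T_w(x)\|+\|T_w(x)-x_w\|\le\frac{r_k}{2\kappa}+\Big(1-\frac1\kappa\Big)r_k=r_{k+1}.$$
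Hence $\|x^+-x\|\le2r_k$ and $\|x^+-x^0\|\le2$, so $(x^+,g^+)\in\mathcal N_{k+1}$. Moreover,
$$\|\nabla f_w(x^+)-g^+\|\le2\kappa r_k+r_k/2\le5\kappa r_{k+1}.$$
This proves the claim. Therefore every point of $E$ is within $1/\tau$ of $X$.

Conversely, the method does not stop at $k=0$. So each point of $X$ comes from a pair $(x^+,g^+)$ of the last set $\mathcal N_{k+1}$, obtained in step 4 from some $(x,g)$. We have $g^+=\nabla f_w(x)$ for some $w\in G$, and thus $x^+=T_w(x)$. By Lemma 3.2(ii),
$$\|x^+-x_w\|\le\|x-x_w\|\le\kappa\|x-x^+\|\le2\kappa r_k\le4\kappa r_{k+1}\le1/\tau.\qquad\square$$

## 4 Complexity analysis

By a *method* we mean any procedure that knows $K$, $e$, $C$, $x^0$, $\kappa$ and $\tau$, evaluates $F$ and $JF$ at finitely many points, and returns a subset of $\mathbb R^n$. The points may be chosen adaptively and at random. The returned set may be infinite. Only evaluations are counted.

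We begin with the cost of Algorithm 3.3.

**Theorem 4.1.** *There is an absolute constant $c_2$ such that, under Assumption 3.1 and for every $\tau\ge4$, Algorithm 3.3 makes at most $\exp(c_2\kappa^5I(\tau))$ evaluations and returns at most that many points.*

*Proof.* Let $(x,g)\in\mathcal N_k$. Since $\|x-x^0\|\le2$, we have $\|\nabla f_w(x)\|\le1+2\kappa\le3\kappa$ for all $w\in G$. So $A=JF(x)/(3\kappa)$ is nonexpansive.

Suppose that $S=S(x,g)$ is nonempty, and take $g_0\in S$. Since $G-G\subset2\hat G$ and $S$ has diameter at most $10\kappa r_k$,
$$\frac{S-g_0}{20\kappa}\subset A^\top\hat G\cap B(0,r_k/2).$$
The set on the left is $r_k/(40\kappa)$-separated. Proposition 2.2(ii) and Lemma 2.3, with $t=2/r_k$, give
$$\ln\#S\lesssim\kappa^2d(2/r_k)\le2\kappa^3\int_{2/r_k}^{2/r_{k+1}}d(t)\,\frac{dt}t,$$
where we used $\ln(r_k/r_{k+1})\ge1/(2\kappa)$. Adding these estimates over the levels, we obtain $\ln\#\mathcal N_k\lesssim\kappa^3I(2/r_k)$.

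The final index $\bar k$ satisfies $r_{\bar k}>1/(8\kappa\tau)$. Hence $\ln\#\mathcal N_k\lesssim\kappa^3I(16\kappa\tau)$ for all $k\le\bar k$, and $\bar k\le2\kappa\ln(8\kappa\tau)\le\kappa I(16\kappa\tau)$. Each pair costs one evaluation. The result follows because $I(16\kappa\tau)\lesssim\kappa^2I(\tau)$, by Lemma 2.4. □

For the lower bound, the sections that realize $d(t)$ may be unrelated for different values of $t$. The next result merges all of them into a single matrix.

**Proposition 4.2.** *For every $t\ge2$, there are a nonexpansive matrix $A\in\mathbb R^{m\times m}$ and weights $w^1,\dots,w^N\in G$, with $N\ge\max\{3,\exp(I(t)/192)\}$, such that*
$$\|A^\top(w^i-w^j)\|\ge\frac1{900\,t}\quad\text{for }i\ne j.$$

*Proof.* *Step 1: one matrix for each scale.* Let $t_j=256^{-j}t$ for $j=0,\dots,J$, where $J$ is the last index with $t_J\ge2$. Let $n_j$ be the largest power of 8 not exceeding $d(t_j)$, so that $n_0\ge\dots\ge n_J\ge1$. Since $d$ is nondecreasing,
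$$I(t)\le\ln256\sum_jd(t_j)\le64\ln2\sum_jn_j.\tag{5}$$

Choose matrices $A_j$ with $n_j$ columns that satisfy (2) for $t_j$, in such a way that $A_i=A_j$ whenever $n_i=n_j$. To do so, in each group of indices with the same $n_j$, take a matrix for the smallest $t_j$ and delete its surplus columns. Define
$$L_j\doteq\{w\in\hat G\colon\|A_j^\top w\|\le1/t_j\},\qquad Z_j\doteq\{w\in\mathbb R^m\colon A_i^\top w=0\text{ whenever }n_i<n_j\}.$$
Then $L_j$ is a symmetric convex body, and $A_j^\top L_j=B(0,1/t_j)$ by (3). The subspace $Z_j$ has codimension $k\le n_j/8+n_j/64+\dots\le n_j/7$.

*Step 2: a packing at each scale.* Let $S_j\subset L_j\cap Z_j$ be maximal with the property that $\|A_j^\top(w-w')\|\ge1/(16t_j)$ for distinct $w,w'\in S_j$. We claim that $\#S_j\ge2^{n_j}$.

The image of $L_j$ in $\mathbb R^m/Z_j$ is a symmetric convex body of dimension $k$. By the usual volume argument, it is covered by $33^k$ copies of itself, scaled by $1/16$ and centered in it. So every $w\in L_j$ can be written as
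$$w=a+b/16+3z,$$
where $a$ belongs to a fixed set of at most $33^k$ points of $L_j$, $b\in L_j$ and $z\in Z_j$. Since $3z=w-a-b/16$, we also have $z\in L_j$.

Choose $s\in S_j$ with $\|A_j^\top(z-s)\|\le1/(16t_j)$. Then $A_j^\top w$ is within $1/(4t_j)$ of $A_j^\top(a+3s)$. Thus $33^k\,\#S_j$ balls of radius $1/(4t_j)$ cover $B(0,1/t_j)\subset\mathbb R^{n_j}$. It follows that $\#S_j\ge4^{n_j}33^{-n_j/7}\ge2^{n_j}$.

*Step 3: combining the scales.* Let $\tilde A$ be the block matrix $[\,2^{-1}A_0\ \ 2^{-2}A_1\ \cdots\ 2^{-J-1}A_J\,]$, which is nonexpansive. Consider the points $w=\sum_j2^{-j-1}w_j$ of $\hat G$, with $w_j\in S_j$.

Take two different choices $(w_j)$ and $(w_j')$, and let $j$ be the largest index at which they differ. For $i<j$ there are two cases. If $n_i>n_j$, then $A_j^\top(w_i-w_i')=0$, because $S_i\subset Z_i$. If $n_i=n_j$, then $A_i=A_j$, and so $\|A_j^\top(w_i-w_i')\|\le2/t_i=2\cdot256^{i-j}/t_j$. Hence
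$$\|A_j^\top(w-w')\|\ge\frac{2^{-j-1}}{t_j}\Big(\frac1{16}-2\sum_{l\ge1}128^{-l}\Big)\ge\frac{2^{-j-1}}{32\,t_j}.$$
Therefore $\|\tilde A^\top(w-w')\|\ge4^{-j-1}/(32t_j)\ge1/(128t)$. By Step 2 and (5), the set $\tilde A^\top\hat G$ has a $1/(128t)$-separated subset with at least $\exp(I(t)/64)$ points.

*Step 4: from $\hat G$ to $G$.* Let $\eta=1/(900t)$. Let $N$ be the largest size of an $\eta$-separated subset of $A^\top G$, over all nonexpansive $A$. The range of $A^\top$ has dimension at most $m$. So $N$ is finite, and it is attained by a matrix with $m$ columns.

Since $m\ge2$, some linear function is not constant on $G$. After adding a multiple of $e$ and rescaling, we get $y\in\mathbb R^m$ with $\{\langle w,y\rangle\colon w\in G\}=[-1,1]$. Taking $A=y$ shows that $N\ge2/\eta\ge3$.

Every point of $\tilde A^\top\hat G$ has the form $\lambda g-(1-\lambda)g'$ with $g,g'\in\tilde A^\top G$. Replace $g$ and $g'$ by nearest points of a maximal $\eta$-separated subset of $\tilde A^\top G$, and round $\lambda$ down to a multiple of $\eta$. This moves the point by at most $3\eta$. So $N^2(1+1/\eta)\le N^3$ balls of radius $3\eta$ cover $\tilde A^\top\hat G$. As $6\eta<1/(128t)$, Step 3 gives $N^3\ge\exp(I(t)/64)$. □

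We now hide one bit of information near the solution associated with each of these weights.

**Theorem 4.3.** *There are absolute constants $c_1>0$ and $\tau_0\ge4$ with the following property. Let $\kappa\ge3$, $\tau\ge\tau_0$, $n\ge m+1$, $C=\mathbb R^n$ and $x^0=0$.*

*(i) For some $F$ satisfying Assumption 3.1, every $\tau$-approximation of $E$ has at least $\exp(c_1I(\tau))$ points.*

*(ii) Suppose that a method makes at most $Q$ evaluations and, for every $F$ satisfying Assumption 3.1, returns a $\tau$-approximation of $E$ with probability at least $1/2$. Then $Q\ge\exp(c_1I(\tau))$.*

*Proof.* Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. Let $\nu$ be the last coordinate vector of $\mathbb R^n$, and let
$$\psi(u)\doteq-2\gamma\langle\nu,u\rangle\,\chi(\|u\|^2).$$
For a small enough absolute constant $\gamma\in(0,1/2)$, we have $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le1$ everywhere, whatever $n$ is. Put
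$$t=\frac{\gamma\tau}{21600},\qquad a=\frac1{7200\,t},\qquad\text{so that}\quad\frac1\tau=\frac{\gamma a}3.$$
Choose $\tau_0$ so that $t\ge4$. Then $I(t)\gtrsim I(\tau)$, by Lemma 2.4.

Take $A$ and $w^1,\dots,w^N$ from Proposition 4.2, and append zero columns to $A$ until it has $n$ columns. The points $z^i\doteq A^\top w^i/4$ are $2a$-separated and orthogonal to $\nu$. For $\theta\in\{0,1\}^N$, define
$$F_\theta(x)\doteq-\frac12Ax+\Big(\|x\|^2+a^2\sum_{i=1}^N\theta_i\,\psi\Big(\frac{x-z^i}a\Big)\Big)e.$$
The $i$th term of the sum has compact support in the open ball $U_i$ with center $z^i$ and radius $a$, and these balls are disjoint. So, for every $w\in G$, the Hessian of $f_w$ has its eigenvalues in $[1,3]$, and $\|\nabla f_w(0)\|\le1/2+a\le1$. Thus $F_\theta$ satisfies Assumption 3.1. Denote its efficient set by $E_\theta$.

For $\theta=0$, the point $z^i$ minimizes $f_{w^i}$. Since $2a>2/\tau$, a $\tau$-approximation of $E_0$ has at least $N$ points. This proves (i).

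Now let $\bar z^i=z^i+\gamma a\nu$. If $\theta_i=1$, then $\nabla f_{w^i}(\bar z^i)=2\gamma a\nu+a\nabla\psi(\gamma\nu)=0$, so $\bar z^i\in E_\theta$. If $\theta_i=0$, every efficient point in $U_i$ equals $A^\top w/4$ for some $w$, and is therefore orthogonal to $\nu$. The open ball with center $\bar z^i$ and radius $\gamma a$ lies in $U_i$ and contains no point orthogonal to $\nu$. So, in this case, $\operatorname{dist}(\bar z^i,E_\theta)\ge\gamma a$.

Consequently, any $\tau$-approximation $X$ of $E_\theta$ determines $\theta$: we have $\theta_i=1$ if and only if $\operatorname{dist}(\bar z^i,X)<\gamma a/2$.

An evaluation at a given point depends on at most one bit $\theta_i$, so it has at most two possible outcomes. Once its random choices are fixed, the method has at most $2^Q$ possible outputs on this family. It therefore succeeds for at most $2^Q$ of the $2^N$ vectors $\theta$. Averaging over $\theta$ and over the random choices, we get $2^{Q-N}\ge1/2$. Hence $Q\ge N-1\ge\sqrt N$, and (ii) follows. □

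The proof of (ii) is unchanged if an evaluation returns the derivatives of all orders.

We can now state the main result. Let $Q(\tau)$ be the least number of evaluations with which some method returns a $\tau$-approximation of $E$, with probability at least $1/2$, for all $n$, $C$, $x^0$ and $F$ satisfying Assumption 3.1. Let $N(\tau)$ be the least number such that each of these problems has a $\tau$-approximation with at most that many points.

**Theorem 4.4.** *Let $K\subset\mathbb R^m$, $m\ge2$, be a closed convex pointed cone, and let $e\in\operatorname{int}(K)$. For all $\kappa\ge3$ and $\tau\ge\tau_0$, both $\ln Q(\tau)$ and $\ln N(\tau)$ lie between*
$$c_1\int_2^\tau d(t)\,\frac{dt}t\qquad\text{and}\qquad c_2\,\kappa^5\int_2^\tau d(t)\,\frac{dt}t.$$

*Proof.* Combine Theorems 3.4, 4.1 and 4.3. □

Together with Proposition 2.5, this gives the table in the Introduction. Its first and last rows are the extreme cases. Indeed, Milman and Schechtman [19] proved that, for $\ln m\le k<m$, every $m$-dimensional normed space has a $k$-dimensional subspace that is Euclidean up to a factor $\lesssim\sqrt{k/\ln(1+m/k)}$. With Lemma 2.4, this yields $t^2\ln(1+m/t^2)\lesssim d(t)\le m$ for every cone. So, up to absolute factors, the Paretian cone has the smallest $I(\tau)$ and the Lorentz cone has the largest.

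## 5 Relation with the weighting method

In its usual form, the weighting method takes a finite list $W\subset G$, chosen without looking at $F$, and returns $\{x_w\colon w\in W\}$. We now ask how long the list must be.

**Definition 5.1.** *Given $\kappa$ and $\tau$, a finite set $W\subset G$ is* universal *if $\{x_w\colon w\in W\}$ is a $\tau$-approximation of $E$ for every problem satisfying Assumption 3.1. For $\delta>0$, let $v(\delta)$ be the least size of a set $V\subset G$ such that*
$$\max_{w\in V}\langle w,y\rangle\ge\varphi(y)-\delta|y|\quad\text{for all }y\in\mathbb R^m.\tag{6}$$

Thus $v(\delta)$ measures how many facets a polyhedral approximation of $K$ requires.

**Theorem 5.2.** *Let $\kappa\ge1$ and $\tau\ge4$. Every universal set has at least $v(1/\tau)$ elements. Some universal set has at most $\binom{v+s-1}{s}$ elements, where $v=v(1/(4\kappa\tau))$ and $s=\lceil16\kappa^2\tau^2\rceil$.*

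*Proof.* Let $|y|=1$, $C=\mathbb R$, $x^0=0$ and $F(x)=\frac12x^2e-xy$. Assumption 3.1 holds and $x_w=\langle w,y\rangle$, so $\varphi(y)\in E$. Hence a universal set satisfies (6) with $\delta=1/\tau$.

For the second claim, let $V$ have $v$ elements and satisfy (6) with $\delta=1/(4\kappa\tau)$. Let $W$ consist of all averages of $s$ elements of $V$. Given a problem and $w\in G$, put $A=JF(x_w)$. Since $\|x_w-x^0\|\le1$, we have $A^\top G\subset B(0,2\kappa)$.

Applying (6) to $y=Au$, we see that the support functions of $A^\top G$ and $A^\top\operatorname{conv}(V)$ differ by at most $2\kappa\delta=1/(2\tau)$ on the unit sphere. So $A^\top w$ is within $1/(2\tau)$ of $A^\top\operatorname{conv}(V)$. By Proposition 2.2(iii), some $w'\in W$ satisfies
$$\|A^\top(w-w')\|\le\frac1{2\tau}+\frac{2\kappa}{\sqrt s}\le\frac1\tau.$$
Lemma 3.2(iii) now gives $\|x_w-x_{w'}\|\le1/\tau$. □

For the Paretian cone, $V$ can be the canonical basis. Then $W$ is the uniform lattice on the simplex, as used by Das and Dennis [7], and $\ln\#W\lesssim\kappa^2I(\tau)$. By Theorem 4.3(i), this list is optimal up to a factor of order $\kappa^2$ in the exponent. The number $s$ of subdivisions does not have to grow with the number of objectives.

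For other cones, no list fixed in advance comes close to Algorithm 3.3.

**Theorem 5.3.** *Let $m\ge9$, $l=m-1$ and $q=\ln l$. Let $K=\{(y_0,y)\in\mathbb R\times\mathbb R^l\colon y_0\ge\|y\|_q\}$ and $e=(1,0)$. For all $\kappa\ge1$ and $\tau\ge8$, Algorithm 3.3 makes at most $m^{c\kappa^5\tau^2}$ evaluations under Assumption 3.1, with $c$ an absolute constant. On the other hand, every universal set has at least $\exp(\lfloor l^{0.7}\rfloor/75)$ elements.*

*Proof.* Let $q'\le2$ be the exponent conjugate to $q$. Then $G=\{(1,w)\colon\|w\|_{q'}\le1\}$ and $|(y_0,y)|=|y_0|+\|y\|_q$. Since $l^{1/q}=\exp(1)$, this norm is within a factor 4 of the maximum norm. By Proposition 2.5(i), $d(t)\lesssim t^2\ln m$. So $I(\tau)\lesssim\tau^2\ln m$, and the first claim follows from Theorem 4.1.

For the second claim, by Theorem 5.2 it suffices to bound $v(1/8)$ from below. Let $V$ satisfy (6) with $\delta=1/8$. Then for each $\sigma\in\{-1,1\}^l$ there is $(1,w)\in V$ with
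$$\langle w,\sigma\rangle\ge\tfrac78\exp(1).\tag{7}$$

Fix $w$ with $\|w\|_{q'}\le1$, and let $k=\lfloor l^{0.7}\rfloor$. By Hölder's inequality, the $k$ entries of $w$ of largest modulus contribute at most $k^{1/q}\le\exp(0.7)$ to $\langle w,\sigma\rangle$. So (7) requires the other entries to contribute more than $1/3$. Those entries have modulus at most $k^{-1/q'}$, so the sum of their squares is at most
$$k^{-(2-q')/q'}=k^{2/q-1}\le4.1/k.$$
By Hoeffding's inequality, a uniformly random $\sigma$ satisfies (7) with probability at most $\exp(-k/75)$. Hence $\#V\ge\exp(k/75)$. □

The gap is caused only by fixing the weights in advance. To see this, consider the following adaptive weighting method, which starts with $X=\emptyset$. As long as some $w\in G$ satisfies
$$\|x-T_w(x)\|>\frac1{\kappa\tau}\quad\text{for all }x\in X,\tag{8}$$
apply $\lceil\kappa\ln(4\kappa\tau)\rceil$ iterations of $T_w$ to $x^0$, add the result to $X$, and store the Jacobian there. Checking (8) requires no further evaluations. The next result bounds the number of rounds on each individual problem.

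**Proposition 5.4.** *Under Assumption 3.1, the adaptive weighting method stops with a $\tau$-approximation of $E$. Its number of rounds is at most the size of the smallest $9\kappa\tau$-approximation of $E$.*

*Proof.* By Lemma 3.2, the point added for a weight $w$ is within $1/(4\kappa\tau)$ of $x_w$. Also, (8) implies that $x_w$ is farther than $1/(2\kappa\tau)$ from all earlier points. So the solutions $x_w$ of the selected weights form a $1/(4\kappa\tau)$-separated subset of $E$. No point is within $1/(9\kappa\tau)$ of two of them, which bounds the number of rounds.

At termination, for each $w\in G$ the inequality in (8) fails at some $x\in X$. Lemma 3.2(ii) then gives $\|x-x_w\|\le1/\tau$. □

## 6 Complexity analysis without strong convexity

We now replace Assumption 3.1 by the following hypothesis, and we measure the accuracy in the objective space.

**Assumption 6.1.** *We have $x^0\in C\subset B(x^0,1)$. For every $w\in G$, the function $f_w$ is convex on $C$ and $\|\nabla f_w\|\le1$ on $C$.*

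We call $X\subset C$ a *$\tau$-cover* if for every $z\in C$ there is $x\in X$ with $F(x)\preceq F(z)+e/\tau$. This is an additive version of the approximate Pareto sets of [20].

Our upper bound enumerates all short runs of a perceptron-type iteration. For finitely many linear functions this is a known device (see, e.g., [3]). For a general cone, Proposition 2.2(iv) supplies the directions. We arrange the steps so that a direction with a large index gives correspondingly more progress.

**Theorem 6.2.** *There are absolute constants $c_3,c_4>0$ such that the following hold.*

*(i) Under Assumption 6.1, for every $\tau\ge1$, a $\tau$-cover with at most $\exp(c_4\,d(2)\,\tau^2)$ points can be found with at most that many evaluations.*

*(ii) For every $\tau\ge32$, there is a problem with linear $F$, satisfying Assumption 6.1, for which every $\tau$-cover has at least $\exp(c_3\,d(\tau))$ points.*

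*Proof.* (i) For $x\in C$, the matrix $JF(x)$ is nonexpansive. By Lemma 2.3 and Proposition 2.2(iv), there are vectors $u_j(x)$, $j\ge1$, such that $JF(x)^\top G$ lies in the closed convex hull of $\{0,u_1(x),u_2(x),\dots\}$ and
$$\|u_j(x)\|^2\le\frac b{\ln(j+1)},$$
where $b\asymp d(2)$ does not depend on $x$. Define
$$R_j(x)\doteq P_C\Big(x-\frac{\ln(j+1)}{b\tau}\,u_j(x)\Big).$$

Let $X$ consist of the points $R_{j_k}\circ\dots\circ R_{j_1}(x^0)$, $k\ge0$, for which $\prod_i(j_i+1)\le Y\doteq\exp(b\tau^2)$. The number of such sequences of indices is at most
$$\sum_{k\ge0}\ \sum_{j_1,\dots,j_k\ge1}\frac{Y^2}{\prod_i(j_i+1)^2}=Y^2\sum_{k\ge0}\Big(\frac{\pi^2}6-1\Big)^k\le3Y^2,$$
and each of them requires one evaluation.

Fix $z\in C$, and suppose that $x\in C$ does not satisfy $F(x)\preceq F(z)+e/\tau$. Then some $w\in G$ has
$$\langle\nabla f_w(x),x-z\rangle\ge f_w(x)-f_w(z)>1/\tau.$$
Hence $\langle u_j(x),x-z\rangle>1/\tau$ for some $j$. For this $j$,
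$$\|R_j(x)-z\|^2\le\|x-z\|^2-\frac{2\ln(j+1)}{b\tau^2}+\frac{\ln(j+1)}{b\tau^2}=\|x-z\|^2-\frac{\ln(j+1)}{b\tau^2}.$$

Repeat this step from $x^0$ for as long as possible. Since $\|x^0-z\|\le1$, the indices always satisfy $\sum_i\ln(j_i+1)\le b\tau^2$. So the process stays in $X$ and stops after finitely many steps. It stops at a point $x$ with $F(x)\preceq F(z)+e/\tau$.

(ii) Let $t=\tau/16$. Take a matrix satisfying (2) with $d(t)$ columns, and restrict it to a hyperplane orthogonal to the image of one fixed weight under its transpose. This gives a matrix $A$ with $n=d(t)-1\ge1$ columns that satisfies (2) and has $0\in D\doteq A^\top G$.

Let $B$ be the unit ball of $\mathbb R^n$. By (3), $t^{-1}B\subset A^\top\hat G\subset D-D$. The Rogers–Shephard inequality $\operatorname{vol}(D-D)\le4^n\operatorname{vol}(D)$ [22] gives $\operatorname{vol}(D)\ge(4t)^{-n}\operatorname{vol}(B)$. By the Blaschke–Santaló inequality (see [6]), there is $g\in\operatorname{int}(D)$ such that the polar set $(D-g)^\circ$ satisfies
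$$\operatorname{vol}\big((D-g)^\circ\big)\le\frac{\operatorname{vol}(B)^2}{\operatorname{vol}(D)}\le(4t)^n\operatorname{vol}(B).$$

Let $C=B$, $x^0=0$ and $F(x)=\frac12(Ax-\langle g,x\rangle e)$. Then Assumption 6.1 holds. Moreover, $F(x)\preceq F(z)+e/\tau$ if and only if $x-z\in\frac2\tau(D-g)^\circ$. So each $x$ serves a set of points $z$ of volume at most $(8t/\tau)^n\operatorname{vol}(B)=2^{-n}\operatorname{vol}(B)$. A $\tau$-cover therefore has at least $2^n$ points. Finally, $n\ge d(t)/2\gtrsim d(\tau)$, by Lemma 2.4. □

For every cone and any fixed $\tau\ge32$, both exponents have the order of $d(2)$. By Proposition 2.5, they also agree in their dependence on $\tau$ in two cases. For the Paretian cone with $32\le\tau\le m^{1/4}$, the worst-case size of a smallest $\tau$-cover is $m^{\Theta(\tau^2)}$. For the semidefinite cone with $32\le\tau\le\sqrt p$, it is $\exp\Theta(p\tau^2)$.

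## 7 Final remarks

Theorem 6.2 quantifies the suggestion, made in [11], of using several initial points. Under Assumption 6.1 the set $C$ is compact. So, by [11, Theorem 5.6], the inexact projected gradient method with scalarization compatible directions converges from any $x\in C$ to a weakly efficient point $x^*$ with $F(x^*)\preceq F(x)$. If it is started at the points of a $\tau$-cover, its limits form a $\tau$-cover made of weakly efficient points. Hence $\exp(c_4d(2)\tau^2)$ well-chosen initial points always suffice. For $\tau\ge32$, some problems need at least $\exp(c_3d(\tau))$ of them.

Our results have three limitations. First, we count evaluations of $F$ and $JF$, and not the work of choosing separated sets, checking (8) or finding the vectors $u_j(x)$. Second, we determine the logarithm of the complexity only up to constant factors. We have not optimized these factors, the power of $\kappa$ or the large threshold $\tau_0$. Third, without strong convexity, our two exponents may differ by a factor of order $\tau^2$ for a general cone. We do not know whether $\exp(O(I(\tau)))$ evaluations always suffice under Assumption 6.1.
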